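# Optimal tuning parameter in maximum penalized likelihood method without differentiability of the likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract** For smooth models, Ueki and Fueda (2010) expanded the gain in mean expected log-likelihood from penalization to order $n^{-2}$ and derived an optimal tuning parameter. This paper proves the expansion for concave log-likelihoods that need not be differentiable. The dimension is fixed, the parameter set is compact, and the penalty is smooth and convex. The model is subject to moment conditions and to smoothness of certain expectations. The expansion holds when the score satisfies Cramér's condition. It also holds in quantile regression with an intercept, where that condition fails, provided that the other covariates are bounded and have a joint density and the response has a smooth conditional density. The remainder is controlled for all tuning parameters, which identifies the global optimum when the gradient of the penalty is nonzero at the target. For the sample quantile the expansion is false, and a step function replaces it. A direct plug-in tuning parameter that needs no derivative of the score is shown to be consistent under the conditions for the optimum.

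**Keywords** Direct plug-in method · Edgeworth expansion · Kullback–Leibler information · Maximum penalized likelihood method · Quantile regression · Tuning parameter estimation

## 1 Introduction

Penalization is a standard way of reducing the variability of a maximum likelihood estimator (MLE), and its benefit depends on the weight given to the penalty. For the maximum penalized likelihood estimator (MPLE; Good and Gaskins 1971), this weight $\lambda$ is commonly chosen by cross-validation (Stone 1974) or by the generalized information criterion (GIC; Konishi and Kitagawa 1996). Ueki and Fueda (2010) showed that, for fixed $\lambda$, the MPLE exceeds the MLE in mean expected log-likelihood by

$$
-\frac{a\lambda^2-2b\lambda}{2n^2}+o(n^{-2}), \tag{1}
$$

with explicit constants $a$ and $b$. They proposed to estimate $b/a$ directly, extending a formula of Wand (1999) for penalized splines.

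Later work has developed the smooth theory in several ways. Lam (2021) showed that regularization gives no first-order improvement in regular problems of fixed dimension. Spokoiny (2024) gave finite-sample expansions for penalized estimators. Ju et al. (2025) computed the $n^{-2}$ term of the mean squared error in Gaussian linear models with estimated hyper-parameters. Dæhlen et al. (2026) obtained the limit distribution of estimators tuned by cross-validation. These results differentiate the estimating function. They do not give (1) for the Laplace likelihood or for quantile regression (Koenker and Bassett 1978), whose scores jump. A stochastic Taylor expansion is of little help there: the penalty moves the estimator by $O(n^{-1})$, while the error of the linear approximation is of order $n^{-3/4}$ up to logarithms (Bahadur 1966).

Higher-order theory for non-smooth estimators has mostly concerned the unpenalized case. De Angelis et al. (1993) and Portnoy (2012) refined the normal approximation for $L_1$ and quantile regression. Phillips (1991) and Lee et al. (2018) derived higher-order terms by means of generalized functions. Franguridi et al. (2025) obtained the second-order bias of quantile regression with control of the remainder. To our knowledge, (1) has not been proved for penalized quantile regression or for a general class of non-differentiable likelihoods.

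We prove (1) for concave log-likelihoods in fixed dimension, with smooth convex penalties, under smoothness conditions on expectations. The score must satisfy Cramér's condition, or the model must be a quantile regression with an intercept and continuous covariates. Some condition of this kind is necessary, because (1) fails for the sample quantile. Adding one continuous covariate restores it, through an exact cancellation of the lattice term.

The proof starts from a change-of-variables formula for the distribution of the estimator. Such formulae are due to Koenker and Bassett (1978) for regression quantiles and to Skovgaard (1990) for smooth contrast estimators. We combine a Fourier form of the formula with the smoothing method for Edgeworth expansions (Bhattacharya and Rao 1976), and remove the smoothing by a convexity argument.

Section 2 introduces the MPLE. Section 3 gives the expansion and the optimal tuning parameter, with examples. Section 4 treats the sample quantile, and Sect. 5 the direct plug-in method. Section 6 states the limitations. The precise assumptions and all proofs are in the Appendix.

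## 2 Maximum penalized likelihood estimator

Let $Z_1,\dots,Z_n$ be i.i.d. from a distribution $G$, which need not belong to the model $\{f(\cdot;\theta):\theta\in\Theta\}$. The set $\Theta\subset\mathbb R^p$ is compact and convex, and $\ell(z;\theta)=-\log f(z;\theta)$ is convex in $\theta$. For a smooth convex penalty $k$ and $\lambda\ge0$, the MPLE $\hat\theta_\lambda$ is any measurable minimizer over $\Theta$ of

$$
\Phi(\theta)=\sum_{\alpha=1}^n\ell(Z_\alpha;\theta)+\lambda k(\theta).
$$

The MLE $\hat\theta$ corresponds to $\lambda=0$. Uniqueness is not assumed.

Let $\eta(\theta)=E\log f(Z;\theta)$, defined up to an additive constant, and let $\theta_0$ be its maximizer. The gain from penalization is

$$
\Gamma(\lambda)=E\{\eta(\hat\theta_\lambda)-\eta(\hat\theta)\}.
$$

Let $\psi(z;\theta)$ be a measurable subgradient of $\ell(z;\cdot)$, and put

$$
J(\theta)=-\nabla^2\eta(\theta),\qquad I(\theta)=E\{\psi(Z;\theta)\psi(Z;\theta)^T\},\qquad D(\theta)=\nabla^2k(\theta).
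$$

We omit the argument when it is $\theta_0$, and write $V=J^{-1}IJ^{-1}$ and $q=J^{-1}\nabla k$. The identity matrix is $I_p$.

The Appendix lists the assumptions. Conditions (A1)–(A3) require moments of the score, smoothness of the expected curvature of $\ell$, an interior $\theta_0$, and a positive definite $J$. In addition we assume either (C), Cramér's condition for the score, or (Q), which describes quantile regression with an intercept and $p-1\ge1$ continuous covariates.

## 3 Optimal tuning parameter

Define

$$
a=\nabla k^TJ^{-1}\nabla k,\qquad
b=\operatorname{tr}(DV)+q^T\nabla_\theta\operatorname{tr}\{J(\theta)^{-1}I(\theta)\}\Big|_{\theta=\theta_0}. \tag{2}
$$

For a smooth model these are the constants of Ueki and Fueda (2010), by their Eqs. (7) and (8). The form (2) involves no derivative of the score.

**Theorem 1** *Assume (A1)–(A3) and either (C) or (Q). For every $\delta>0$ there is a constant $C$ such that, for all $n\ge1$ and all $\lambda\ge0$,*

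$$
\left|\Gamma(\lambda)+\frac{a\lambda^2-2b\lambda}{2n^2}\right|
\le C\left\{\frac{(1+\lambda)^2}{n^{5/2-\delta}}+\frac{\lambda^3}{n^3}\right\}. \tag{3}
$$

An expansion for fixed $\lambda$ does not by itself locate the maximizer of $\Gamma$ over $[0,\infty)$. The uniformity in (3) allows us to do so.

**Corollary 1** *Under the conditions of Theorem 1, suppose that $\nabla k(\theta_0)\ne0$, and let $\lambda_*=\max(b/a,0)$. For every $\delta>0$,*

$$
\sup_{\lambda\ge0}\Gamma(\lambda)=\frac{\max(b,0)^2}{2an^2}+O(n^{-5/2+\delta}).
$$

*For large $n$, every $\lambda\geq0$ with $\Gamma(\lambda)\ge\Gamma(\lambda_*)$, and in particular every maximizer of $\Gamma$, satisfies $|\lambda-\lambda_*|\le Cn^{-1/4+\delta}$.*

### 3.1 Examples

In the examples, $\theta_0$ is assumed to be interior and $J$ positive definite.

*Example 1* (Regression with log-concave errors) Let $\ell=\rho(X\theta-y)$, where $y\in\mathbb R^d$, $X$ is a bounded random $d\times p$ matrix, and $\rho$ is convex. Let $g(y\mid X)$ be the true conditional density. Suppose that one of the following holds.

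- (i) $d=1$, $\rho$ is Lipschitz, and each $y$-derivative of $g$, including $g$ itself, is bounded uniformly in $(y,X)$.
- (ii) $\rho$ has polynomial growth, and each $y$-derivative of $g$, including $g$ itself, decreases faster than every power of $\|y\|$, uniformly in $X$.

Then (A1) and (A2) hold, with no differentiability of $\rho$. Condition (C) holds in each of the following cases, where $X=x^T$ when $d=1$.

- (a) $d=1$, $x$ has a Lebesgue density, and $\psi(Z;\theta_0)$ is not almost surely zero.
- (b) $d=1$, $\rho$ is Huber's function, and $g>0$. The covariates may be discrete.
- (c) $d=p\ge2$, $X=I_p$ and $\rho(u)=\|u\|$, which gives the spatial median.

*Example 2* (Quantile regression) Let $\ell=\rho_\tau(y-x^T\theta)$, where $\rho_\tau(u)=u(\tau-1\{u<0\})$ and $0<\tau<1$. Under (Q), write $g$ and $g'$ for the conditional density and its derivative at $y=x^T\theta_0$. Then $J=E(gxx^T)$ and

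$$
b=\operatorname{tr}(DV)-E\{g'\,(q^Tx)\,x^TVx\}+(1-2\tau)E\{g\,(q^Tx)\,x^TJ^{-1}x\}.
$$

The last term comes entirely from the jump of the score.

*Example 3* (Ridge median regression) In Example 2, take $\tau=1/2$ and $k(\theta)=\theta^TD\theta/2$ with $D\theta_0\neq0$. Suppose that $y-x^T\theta_0$ is independent of $x$ and has a symmetric density with value $g_0$ at zero. With $S=E(xx^T)$,

$$
\lambda_*=\frac{\operatorname{tr}(DS^{-1})}{4g_0\,\theta_0^TDS^{-1}D\theta_0}.
$$

## 4 Failure of the expansion for the sample quantile

Condition (Q) requires $p\ge2$. The next result shows what happens when only the intercept remains.

**Theorem 2** *Let $p=1$ and $\ell=\rho_\tau(y-\theta)$. Suppose that $y$ has a density $g$ with bounded derivatives of all orders, that $\theta_0$ is interior, and that $g(\theta_0)>0$. Fix $\lambda\ge0$. Let $n\to\infty$ along a sequence on which $n\tau$ and $n\tau-\lambda k'(\theta_0)$ stay bounded away from the integers. Then*

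$$
n^2\Gamma(\lambda)=Q(v_0)-Q(v_\lambda)+o(1),
$$

*where $v_\lambda=\lceil n\tau-\lambda k'(\theta_0)\rceil-n\tau-1/2$ and*

$$
Q(v)=\frac{v^2}{2g(\theta_0)}+v\left\{\frac{1-2\tau}{g(\theta_0)}-\frac{\tau(1-\tau)g'(\theta_0)}{g(\theta_0)^3}\right\}.
$$

The gain is thus a step function of $\lambda$, and the curvature of the penalty does not enter. For the median with odd $n$ and $k'(\theta_0)\neq0$, we have $n^2\Gamma(\lambda)\to0$ whenever $\lambda|k'(\theta_0)|<1/2$. This contradicts (1). Since (A1)–(A3) hold in this example, they are not sufficient on their own.

Under (Q), the intercept component of the score is still lattice-valued. The proof of Theorem 1 shows that its effect on $\Gamma$ is of smaller order than $n^{-2}$ for $p\ge3$. For $p=2$ it produces a term of order $n^{-2}$, whose coefficient turns out to be zero.

## 5 Direct plug-in tuning parameter

The GIC and the empirical plug-in rule of Ueki and Fueda (2010) use the sample Hessian, which vanishes almost everywhere in quantile regression. Their numerical differentiation idea can still be used if the step is not too small.

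Put

$$
\hat\mu(\theta)=\frac1n\sum_{\alpha=1}^n\psi(Z_\alpha;\theta),\qquad
\hat I(\theta)=\frac1n\sum_{\alpha=1}^n\psi(Z_\alpha;\theta)\psi(Z_\alpha;\theta)^T.
$$

Let $\Delta_l$ be the central difference quotient in the $l$th coordinate with step $n^{-1/8}$, and let $\hat J_{jl}=\Delta_l\hat\mu_j$. Round $\hat\theta$ to a nearest point of $n^{-1/2}\mathbb Z^p$; this is Le Cam's discretization device. At that point compute $\hat q=\hat J^{-1}\nabla k$, $\hat V=\hat J^{-1}\hat I\hat J^{-1}$, $\hat a=\nabla k^T\hat q$ and

$$
\hat b=\operatorname{tr}(D\hat V)+\sum_{l=1}^p\hat q_l\{\operatorname{tr}(\hat J^{-1}\Delta_l\hat I)-\operatorname{tr}(\hat V\Delta_l\hat J)\}.
$$

Set $\hat\lambda_{\rm DPI}=\max(\hat b/\hat a,0)$, or zero if this is undefined.

**Theorem 3** *Under the conditions of Corollary 1, for every $\delta>0$,*

$$
\hat\lambda_{\rm DPI}=\lambda_*+O_p(n^{-1/4+\delta}),\qquad
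\eta(\hat\theta_{\hat\lambda_{\rm DPI}})=\eta(\hat\theta_{\lambda_*})+O_p(n^{-7/4+\delta}).
$$

The second statement corresponds to the $o_p(n^{-3/2})$ equivalence in Theorem 4 of Ueki and Fueda (2010). Like that result, it holds in probability. It does not assert that the plug-in rule attains the mean gain in Corollary 1.

## 6 Concluding remarks

The formula $b/a$ depends on the smoothness of expectations and on the lattice structure of the score. Under the stated conditions it does not depend on the differentiability of the log-likelihood. We have not treated non-concave likelihoods, non-smooth penalties, or quantile regression with discrete covariates. We also make no claim about cross-validation in non-smooth models.

## Appendix A: Proofs

### Assumptions

**(A1)** The functions $\ell(z;\cdot)$ and $k$ are finite and convex on an open convex neighborhood of $\Theta$, and $k$ is $C^\infty$. The subgradients of $\ell(z;\cdot)$ there are bounded in norm by $L(z)$, where $L(Z)$ has moments of all orders. The point $\theta_0$ is interior to $\Theta$.

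**(A2)** There are measurable $\ell_\epsilon(z;\theta)$, convex and $C^2$ in $\theta$, with gradients bounded by $L(z)$, such that $\ell_\epsilon(z;\cdot)\to\ell(z;\cdot)$ uniformly on $\Theta$ as $\epsilon\to0$. There is a ball $\mathcal N\subset\operatorname{int}\Theta$ centered at $\theta_0$ such that the following holds for every minor $m_\epsilon$ of $\nabla^2\ell_\epsilon$ of positive order. The mean $E|m_\epsilon|$ is bounded uniformly in $\epsilon$ and $\theta\in\mathcal N$. Each derivative of

$$
(\xi,\theta)\mapsto E\{m_\epsilon\exp(i\xi^T\nabla\ell_\epsilon)\}
$$

is bounded uniformly in $\epsilon$, in $\theta\in\mathcal N$ and in $\xi$ on compact sets.

**(A3)** The matrix $J(\theta_0)$ is positive definite.

Write $\varphi(\xi,\theta)=E\exp\{i\xi^T\psi(Z;\theta)\}$. The two alternative conditions are the following.

**(C)** $\limsup_{\|\xi\|\to\infty}\sup_{\theta\in\mathcal N}|\varphi(\xi,\theta)|<1$.

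**(Q)** We have $\ell=\rho_\tau(y-x^T\theta)$ with $x=(1,x_2,\dots,x_p)^T$ and $p\ge2$. The vector $(x_2,\dots,x_p)$ is bounded and has a Lebesgue density. The conditional density $g(y\mid x)$ is as in Example 1(i).

If $\ell$ is smooth and its derivatives have envelopes with all moments, (A2) holds with $\ell_\epsilon=\ell$.

### Preparations and useful results

Put $R=-\eta$. By the Arzelà–Ascoli theorem, we may take $\epsilon\to0$ along a sequence on which the expectations in (A2) converge locally uniformly with all derivatives. Let $M(\xi,\theta)$ be the limit of $E\{\nabla^2\ell_\epsilon\exp(i\xi^T\nabla\ell_\epsilon)\}$. Then $R$ is smooth on $\mathcal N$ and $M(0,\theta)=J(\theta)$.

At a fixed $\theta\in\mathcal N$, the left and right partial derivatives of $\ell(Z;\cdot)$ therefore have equal means. By convexity, $\ell(Z;\cdot)$ is almost surely differentiable at $\theta$, and $\nabla\ell_\epsilon\to\psi$ there. Differentiating the characteristic function of $\nabla\ell_\epsilon$ and passing to the limit gives $\nabla_\theta\varphi=iM\xi$. Hence $\varphi$ and $I$ are smooth. Write

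$$
M_{jk}(\xi,\theta_0)=J_{jk}+i\sum_l\nu_{jk,l}\xi_l+O(\|\xi\|^2).
$$

Comparing the quadratic terms in $\nabla_\theta\varphi=iM\xi$ gives

$$
\partial_kI_{jl}(\theta_0)=\nu_{jk,l}+\nu_{lk,j}. \tag{4}
$$

The quantities $a$, $b$ and $\Gamma$ are invariant under linear changes of parameter, so we assume $J=I_p$. Under (Q) we achieve this by Gram–Schmidt orthonormalization of the coordinates of $x$ with weight $g(x^T\theta_0\mid x)$. Then $x_1$ is a constant $\kappa>0$.

Let $\Lambda=\{0\}$ under (C). Under (Q), let $\Lambda$ consist of the points $\xi_m=(2\pi m/\kappa,0,\dots,0)^T$, $m\in\mathbb Z$. After shrinking $\mathcal N$,

$$
|\varphi(\xi,\theta)|\le\exp[-c\min\{1,\operatorname{dist}(\xi,\Lambda)^2\}],\qquad\theta\in\mathcal N. \tag{5}
$$

Under (C), modulus one at some $\xi\ne0$ would imply modulus one at all its integer multiples, which is impossible. The covariance of $\psi$ is therefore nonsingular, and (5) follows from Taylor's formula near zero, compactness and (C).

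Under (Q), $\psi=(1\{y\le x^T\theta\}-\tau)x$ has nonsingular covariance at $\theta_0$, and

$$
\varphi(\xi+\xi_m,\theta)=e^{-2\pi im\tau}\varphi(\xi,\theta). \tag{6}
$$

Let $\xi'$ denote the last $p-1$ coordinates of $\xi$. Because the covariates have a density, $|\varphi(\xi,\theta_0)|<1$ for $\xi'\ne0$, and $\varphi(\xi,\theta_0)\to0$ as $\|\xi'\|\to\infty$, uniformly in the first coordinate. For $\xi'=0$, it is the characteristic function of a two-point law with span $\kappa$. Finally, $\varphi(\xi,\theta)-\varphi(\xi,\theta_0)=O(\|\theta-\theta_0\|)$ uniformly in $\xi$, since $g$ is bounded. These facts give (5).

Put $t=\lambda/n$, $\mu_t=\nabla R+t\nabla k$ and $J_t=\nabla\mu_t$. For small $\mathcal N$ and $t_1>0$, and $0\le t\le t_1$, we have $\|J_t-I_p\|\le1/32$ on $\mathcal N$. The map $\mu_t$ has a local inverse, jointly smooth in $t$, and

$$
\theta_t=\mu_t^{-1}(0)=\theta_0-tq+O(t^2).
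$$

Fix a small $\delta>0$, and put

$$
r=n^{-1/2+\delta},\qquad B=\{\theta\in\mathcal N:\|\mu_t(\theta)\|\le2r\},\qquad \mathcal R=(1+\lambda)^2n^{-5/2}.
$$

The set $B$ lies between the balls of radii $r$ and $4r$ about $\theta_t$. We write $u\lesssim v$ if $|u|\le C_\delta n^{C\delta}v$, with $C$ independent of $\delta$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. All bounds are uniform in $0\le t\le t_1$. We shall use

$$
rt(t+r)^2\lesssim\mathcal R,\qquad r^2(t+r)(t+r^2)\lesssim\mathcal R. \tag{7}
$$

Let $H(\theta)=R(\theta)-R(\theta_t)$. On $B$,

$$
\|\nabla H\|\le C(t+r),\qquad |H|\le Cr(t+r). \tag{8}
$$

For $z\in\mathbb R^p$, let $\hat\theta(z)$ denote a minimizer of $\Phi(\theta)-z^T\theta$ over $\Theta$. The minimizers are the subgradients at $z$ of the convex function $W(z)=\max_\Theta\{z^T\theta-\Phi(\theta)\}$, so the minimizer is unique for almost every $z$ (Rockafellar 1970, Sects. 23 and 25).

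Let $\gamma_s$ be the $N(0,s^2I_p)$ density, where $n^{-5}\le s\le n^{-\delta}$. Below, $\chi(z)$ is either $\gamma_s(z)$ or $z_l\gamma_s(z)/s$, and $\hat\chi(\xi)=\int e^{-i\xi^Tz}\chi(z)\,dz$. In the two cases, $|\hat\chi|$ equals $e^{-s^2\|\xi\|^2/2}$ and $s|\xi_l|e^{-s^2\|\xi\|^2/2}$, respectively.

**Lemma 1** *Outside an event of negligible probability, all minimizers $\hat\theta(z)$ with $\|z\|\le1$ lie within $r$ of $\theta_t$.*

**Lemma 2** *There is a function $K$ such that, for each uniformly bounded measurable $h$, up to a negligible error,*

$$
E\int h\{\hat\theta(z)\}\chi(z)\,dz=(2\pi)^{-p}\int_B\int h(\theta)\hat\chi(\xi)K(\xi,\theta)\,d\xi\,d\theta. \tag{9}
$$

*It satisfies $|K|\le Cn^p|\varphi|^{n-p}$. For $\xi$ near zero,*

$$
K=n^p\varphi^ne^{i\lambda\xi^T\nabla k(\theta)}\big[\det\{M/\varphi+tD(\theta)\}+n^{-1}P\big], \tag{10}
$$

*where $P$ is a polynomial in $t$ and $1/n$ with coefficients smooth in $(\xi,\theta)$. Under (Q), for all $\xi$,*

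$$
K=\sum_{j=0}^pK_j,\qquad K_j=\frac{n!}{(n-j)!}\,\varphi^{n-j}e^{i\lambda\xi^T\nabla k(\theta)}\,d_j\{M,\lambda D(\theta)\}, \tag{11}
$$

*where $d_j(M,A)$ is the coefficient of $u^j$ in $\det(uM+A)$.*

**Lemma 3** *Consider the part of the right side of (9) with $\|\xi\|>r$.*

1. *For $h=H$ and $\chi=\gamma_s$ with $s=n^{-5}$, it is $\lesssim\mathcal R$.*
2. *For $h=(\theta-\theta_t)_l$ and $\chi=z_l\gamma_s/s$, it is $\lesssim s/n+rt(t+r)$.*

**Lemma 4** *Let $\omega(s)$ be the supremum of $\|\hat\theta(z)-\hat\theta_\lambda\|$ over $\|z\|\le s$ and all choices of minimizer. Then*

$$
E\,\omega(s)\lesssim s/n+rt(t+r).
$$

The lemmas are proved after the theorems.

### Proof of Theorem 1

Since $\Gamma$ is bounded, (3) is immediate for $t>t_1$ and for bounded $n$. Let $t\le t_1$.

*Step 1: reduction to small frequencies.* Let $U\sim N(0,I_p)$ be independent of the data, and put $\sigma=n^{-5}$. We have $\|\sigma U\|\le n^{-4}$ except with negligible probability. Lemma 1, Lemma 4 with $s=n^{-4}$, (7) and (8) give

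$$
EH(\hat\theta_\lambda)-EH\{\hat\theta(\sigma U)\}\lesssim(t+r)\{n^{-5}+rt(t+r)\}\lesssim\mathcal R.
$$

By Lemmas 2 and 3, up to an error $\lesssim\mathcal R$,

$$
EH(\hat\theta_\lambda)=(2\pi)^{-p}\int_B\int_{\|\xi\|\le r}H(\theta)K(\xi,\theta)\,d\xi\,d\theta. \tag{12}
$$

Here we have used $\hat\chi=1+O(n^{-10})$ on $\|\xi\|\le r$.

*Step 2: expansion.* Substitute $w=\sqrt n\,\mu_t(\theta)$ and $\zeta=\sqrt n\,\xi$, so that $\|w\|\le2n^\delta$, $\|\zeta\|\le n^\delta$ and

$$
d\xi\,d\theta=\frac{d\zeta\,dw}{n^p\det J_t(\theta)}.
$$

Let $\Sigma(\theta)$ be the covariance of $\psi(Z;\theta)$, and let $\Sigma_t=\Sigma(\theta_t)$. Expand $\log\varphi$ in cumulants in (10), and then expand all smooth functions about $(\xi,\theta)=(0,\theta_t)$. This gives

$$
\frac{K}{n^p\det J_t(\theta)}
=e^{i\zeta^Tw-\zeta^T\Sigma_t\zeta/2}\{1+n^{-1/2}Q_1+n^{-1}Q_2\}+O(n^{-3/2+C\delta}). \tag{13}
$$

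The $Q_j$ are polynomials in $(w,\zeta)$ with coefficients smooth in $t$. The correction of order $n^{-j/2}$ to the exponent is homogeneous of degree $j+2$, and that to the factor in square brackets in (10) has the parity of $j$. Thus $Q_1$ is odd and $Q_2$ is even. At $t=0$,

$$
Q_1=\sum_{j,l}\nu_{jj,l}\,i\zeta_l+\frac12\sum_{j,k,l}\partial_kI_{jl}\,w_k(i\zeta_j)(i\zeta_l)+Q_{13}(i\zeta), \tag{14}
$$

where $Q_{13}$ is a homogeneous cubic. We have used $\nabla R(\theta_0)=0$, which implies $\partial_k\Sigma=\partial_kI$ at $\theta_0$.

Similarly,

$$
H\{\mu_t^{-1}(w/\sqrt n)\}=\sum_{j=1}^4n^{-j/2}h_j(w)+O(r^5),
$$

where $h_j$ is homogeneous of degree $j$, with coefficients smooth in $t$.

For a polynomial $F(w,\zeta)$, define the iterated integral

$$
\langle F\rangle_t=(2\pi)^{-p}\int\left\{\int F(w,\zeta)e^{i\zeta^Tw-\zeta^T\Sigma_t\zeta/2}\,d\zeta\right\}dw.
$$

It vanishes for odd $F$. Integration by parts gives

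$$
\langle F_1(w)F_2(i\zeta)\rangle_t=E\{F_2(-\partial)F_1\}(Y),\qquad Y\sim N(0,\Sigma_t). \tag{15}
$$

Insert the two expansions in (12). Extend first the $\zeta$ integral and then the $w$ integral to $\mathbb R^p$; the errors are negligible. By (8), the remainder in (13) contributes $\lesssim n^{-3/2}r(t+r)\lesssim\mathcal R$. Hence, up to an error $\lesssim\mathcal R$,

$$
ER(\hat\theta_\lambda)=R(\theta_t)+\frac{c_1(t)}n+\frac{c_2(t)}{n^2}, \tag{16}
$$

where

$$
c_1(t)=\langle h_2+h_1Q_1\rangle_t,\qquad c_2(t)=\langle h_4+h_3Q_1+h_2Q_2\rangle_t
$$

are smooth in $t$.

*Step 3: the derivative of $c_1$.* Put $e_l=\sum_j\nu_{jl,j}$ and $T=\sum_lq_l\,\partial_lJ(\theta_0)$. By (4), $\partial_l\operatorname{tr}I=2e_l$. Therefore (2) becomes

$$
b=\operatorname{tr}(DV)-\operatorname{tr}(TV)+2q^Te.
$$

Since $\nabla R(\theta_t)=-tq+O(t^2)$, we have $h_1(w)=-tq^Tw+O(t^2)\|w\|$. By (14), (15) and (4),

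$$
\langle w_lQ_1\rangle_0=-\sum_j\nu_{jj,l}+\sum_j\partial_jI_{lj}=e_l.
$$

Thus $\langle h_1Q_1\rangle_t=-tq^Te+O(t^2)$.

Next, $J(\theta_t)=I_p-tT+O(t^2)$ and $J_t(\theta_t)=I_p+t(D-T)+O(t^2)$. The Hessian of $R\circ\mu_t^{-1}$ at zero is the sum of two terms. The first is

$$
J_t^{-1}J(\theta_t)J_t^{-1}=I_p-2tD+tT+O(t^2).
$$

The second is $\nabla R(\theta_t)$ contracted with the second derivative of $\mu_t^{-1}$, and equals $tT+O(t^2)$. Also, $\Sigma_0=V$ and $\operatorname{tr}\Sigma_t=\operatorname{tr}V-2tq^Te+O(t^2)$. Consequently,

$$
\langle h_2\rangle_t=\tfrac12\operatorname{tr}V-t\{q^Te+\operatorname{tr}(DV)-\operatorname{tr}(TV)\}+O(t^2).
$$

Adding the two contributions gives $c_1(t)=c_1(0)-bt+O(t^2)$.

Finally, $R(\theta_t)-R(\theta_0)=at^2/2+O(t^3)$. Subtracting (16) from its value at $\lambda=0$ gives

$$
\Gamma(\lambda)=\frac{bt}n-\frac{at^2}2+O\!\left(t^3+\frac{t^2}n+\frac t{n^2}+n^{C\delta}\mathcal R\right).
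$$

Since $\delta$ is arbitrary, (3) follows. ∎

### Proof of Corollary 1

For $\lambda\ge0$, the quadratic $b\lambda-a\lambda^2/2$ falls short of its value at $\lambda_*$ by at least $a(\lambda-\lambda_*)^2/2$. If $t_2\in(0,t_1]$ is small and $n$ is large, (3) therefore gives

$$
n^2\{\Gamma(\lambda)-\Gamma(\lambda_*)\}\le-\frac a4(\lambda-\lambda_*)^2+Cn^{-1/2+\delta},\qquad0\le\lambda\le nt_2.
$$

This proves both assertions on that range.

For $\lambda>nt_2$, comparison of the two minimization problems gives $k(\hat\theta_\lambda)\le k(\hat\theta_{nt_2})$. We have $k(\theta_t)=k(\theta_0)-at+O(t^2)$. By Lemma 1, except with negligible probability,

$$
k(\hat\theta_\lambda)\le k(\theta_0)-at_2/2\quad\text{for all }\lambda>nt_2.
$$

These estimators stay a fixed distance from $\theta_0$. By convexity and (A3), their excess risk is bounded below by a positive constant, whereas that of $\hat\theta$ tends to zero in mean. Thus $\Gamma(\lambda)\le-c$ on this range. ∎

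### Proof of Theorem 2

The subdifferential of $\Phi$ at the order statistic $y_{(j)}$ is $[j-1,j]-n\tau+\lambda k'(y_{(j)})$. Take $j=n\tau+v_\lambda+1/2$. By Hoeffding's inequality, $|y_{(j)}-\theta_0|\le r$ except with negligible probability. On that event, for large $n$, zero is interior to the subdifferential, so $\hat\theta_\lambda=y_{(j)}$.

Let $G$ also denote the distribution function, and put $u=G(y_{(j)})-\tau$. Since $R'=G-\tau$,

$$
R(y_{(j)})-R(\theta_0)=\frac{u^2}{2g(\theta_0)}-\frac{g'(\theta_0)u^3}{3g(\theta_0)^3}+c_4u^4+O(|u|^5)
$$

near $u=0$, for a constant $c_4$. The variable $u+\tau$ has the beta distribution with parameters $(j,n+1-j)$. Put $\beta=v_\lambda+1/2-\tau$. The beta moment formulae give

$$
Eu^2=\frac{\tau(1-\tau)}{n+2}+\frac{\beta^2+(1-2\tau)\beta}{n^2}+O(n^{-3}),
$$

$$
Eu^3=\frac{\tau(1-\tau)\{3\beta+2(1-2\tau)\}}{n^2}+O(n^{-3}),\qquad
Eu^4=\frac{3\tau^2(1-\tau)^2}{n^2}+O(n^{-3}),
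$$

and $E|u|^5=O(n^{-5/2})$. Hence $ER(\hat\theta_\lambda)$ equals $Q(v_\lambda)/n^2$, plus a term independent of $\lambda$, plus $o(n^{-2})$. The same holds at $\lambda=0$. ∎

### Proof of Theorem 3

The first assertion is proved in the original coordinates. The points in $\mathcal N$ at which $\hat\mu$ and $\hat I$ can be evaluated belong to a deterministic set of size polynomial in $n$. By (A1), the Marcinkiewicz–Zygmund inequality and a union bound, their errors are at most $r$ on that set, except with negligible probability. By Lemma 1, the rounded MLE is within $O(r)$ of $\theta_0$.

Central differences of order at most two, with step $n^{-1/8}$, therefore estimate the corresponding derivatives with error $O(rn^{1/4}+n^{-1/4})$. Since $J$ is nonsingular and $a>0$, the first assertion follows.

By the first-order optimality condition, $\hat\theta_{\hat\lambda_{\rm DPI}}$ is a minimizer $\hat\theta(z)$ for the problem with $\lambda=\lambda_*$ and

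$$
z=-(\hat\lambda_{\rm DPI}-\lambda_*)\nabla k(\hat\theta_{\hat\lambda_{\rm DPI}}).
$$

With probability tending to one, $\|z\|\le s=n^{-1/4+2\delta}$. Lemma 4 with $t=\lambda_*/n$ gives $E\omega(s)\lesssim n^{-5/4}$. Lemma 1 and (8) now give the second assertion. ∎

### Proof of Lemma 1

This is a quantitative form of the usual localization by convexity (see, e.g., Niemiro 1992). Take a fixed finite $1/8$-net of the unit sphere. For $v$ in the net, put $\theta_v=\theta_t+rv/2$.

By the Marcinkiewicz–Zygmund inequality, except with negligible probability, $n^{-1}\{\Phi(\theta)-z^T\theta\}$ has at each $\theta_v$ a subgradient $(r/2)(v+\varepsilon_v)$ with $\|\varepsilon_v\|\le1/8$. This holds simultaneously for $\|z\|\le1$. Any minimizer satisfies

$$
(v+\varepsilon_v)^T\{\hat\theta(z)-\theta_v\}\le0.
$$

Choosing $v$ within $1/8$ of the direction of $\hat\theta(z)-\theta_t$ gives $\frac34\|\hat\theta(z)-\theta_t\|\le\frac9{16}r$. ∎

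### Proof of Lemma 2

Let $\Phi_\epsilon$ and $\hat\theta_\epsilon(z)$ be defined with $\ell_\epsilon$ in place of $\ell$. First take $h$ continuous with compact support in the interior of $\mathcal N$. For almost every $z$, the equation $\nabla\Phi_\epsilon(\theta)=z$ has at most one solution in $\mathcal N$, and such a solution is $\hat\theta_\epsilon(z)$. The area formula gives

$$
\int h\{\hat\theta_\epsilon(z)\}\chi(z)\,dz=\int h(\theta)\chi(\nabla\Phi_\epsilon)\det\nabla^2\Phi_\epsilon\,d\theta.
$$

Apply Fourier inversion to $\chi$ and take expectations. The right side becomes that of (9), with $\mathcal N$ in place of $B$ and with kernel

$$
K_\epsilon=E\{\exp(i\xi^T\nabla\Phi_\epsilon)\det\nabla^2\Phi_\epsilon\}.
$$

The determinant of $\lambda D(\theta)+\sum_\alpha\nabla^2\ell_\epsilon(Z_\alpha;\theta)$ is a signed sum of products of minors of the summands, with orders adding to $p$. At most $p$ observations occur in a product, and its weighted expectation factorizes by independence. By (A2), $K_\epsilon$ converges boundedly to a function $K$ with $|K|\le Cn^p|\varphi|^{n-p}$.

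Consider the products in which $j$ observations each contribute a minor of order one. By multilinearity, their limit is

$$
\binom nj\varphi^{n-j}e^{i\lambda\xi^T\nabla k(\theta)}\,
\partial_{u_1}\cdots\partial_{u_j}\det\{\lambda D(\theta)+(u_1+\dots+u_j)M\}\Big|_{u=0}=K_j.
$$

Every other product involving $j$ observations has degree at most $p-j-1$ in $\lambda=nt$. This proves (10). Under (Q), the approximations in Example 1 have Hessians of rank at most one, so the other products vanish. This proves (11).

For almost every $z$, uniform convergence and uniqueness give $\hat\theta_\epsilon(z)\to\hat\theta(z)$. The identity therefore passes to the limit by dominated convergence. Both sides define finite signed measures on $\mathcal N$, so it extends to $h1_B$ for bounded measurable $h$. By Lemma 1 and the Gaussian tail of $\chi$, replacing $h1_B$ by $h$ on the left causes a negligible error. ∎

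### Proof of Lemma 3

We have $\int|\hat\chi|\le Cn^{5p}$. By (5), the region at distance more than $r$ from $\Lambda$ contributes a negligible amount. This proves the lemma under (C).

Assume (Q). It remains to consider the balls of radius $r$ about $\xi_m$, $m\ne0$. Substituting the value $u$ of the mollified score in the definition of $M$ gives

$$
M(\xi,\theta)=E\left\{g(x^T\theta\mid x)\,xx^T\int_{-\tau}^{1-\tau}e^{iu\xi^Tx}\,du\right\}.
$$

Hence, uniformly in $m\ne0$ and $\|\xi\|\le r$,

$$
M(\xi_m+\xi,\theta)=\frac{e^{-2\pi im\tau}}{2\pi m}\{A_\theta(\xi)+O(\|\xi\|^2)\},\qquad
A_\theta(\xi)=E\{g(x^T\theta\mid x)(\xi^Tx)xx^T\}. \tag{17}
$$

*The terms $j\ge1$.* By (11) and (17), $|K_j|\le Cn^pt^{p-j}(r/|m|)^j$ on the $m$th ball. The product of that ball and $B$ has volume $O(r^{2p})$, and $n^pr^{2p}\lesssim1$.

In case 1, the contribution of $K_j$ is therefore

$$
\lesssim r(t+r)\,t^{p-j}r^j\sum_{m\ne0}|m|^{-j}e^{-cs^2m^2}.
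$$

The sum is $O(\log n)$. Unless $p=j=2$, we have $t^{p-j}r^j\le r(t+r^2)$, and (7) gives the required bound.

In case 2, the contribution is

$$
\lesssim r\,t^{p-j}r^j\sum_{m\ne0}s|m|^{1-j}e^{-cs^2m^2}.
$$

This is $\lesssim sr^3$ for $j\ge2$ and $\lesssim tr^2$ for $j=1$, as required.

*The term $j=0$.* The ball about zero contributes $\lesssim t^p\sup_B|h|$, so it suffices to bound the integral over all $\xi$. By Fourier inversion and $|\chi|\le C\gamma_{2s}$, that integral is at most

$$
C\sup_B|h|\int_B\lambda^p\det D(\theta)\,E\gamma_{2s}\{\nabla\Phi(\theta)\}\,d\theta. \tag{18}
$$

The first coordinate of $\sum_\alpha\psi(Z_\alpha;\theta)$ lies in the lattice $\mathcal L=\kappa(\mathbb Z-n\tau)$. Use Fourier inversion over one period in that coordinate and over $\mathbb R^{p-1}$ in the others. By (5),

$$
E\gamma_{2s}\{\nabla\Phi(\theta)\}\le Cn^{-p/2}\sum_{v\in\mathcal L}\gamma^{(1)}_{2s}\{v+\lambda\partial_1k(\theta)\},
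$$

where $\gamma^{(1)}_{2s}$ is the univariate normal density with standard deviation $2s$.

Hadamard's inequality gives $\det D(\theta)\le CD_{11}(\theta)$. Integrate first in the first coordinate of $\theta$, substituting the monotone function $\lambda\partial_1k(\theta)$. Its range has length $O(\lambda r)$, and the periodic sum has integral one over each period. The integral in (18) is thus at most

$$
C\lambda^{p-1}n^{-p/2}r^{p-1}(1+\lambda r)\lesssim t^{p-1}(t+r)\le t(t+r).
$$

The contributions in cases 1 and 2 are therefore $\lesssim rt(t+r)^2$ and $\lesssim rt(t+r)$, respectively.

*The term $p=j=2$ in case 1.* Use the variables $w,\zeta$ of Step 2, and write $A=A_{\theta_0}$. By (6), (11) and (17),

$$
K_2(\xi_m+\xi,\theta)=\frac{n\,\varepsilon_m}{(2\pi m)^2}
\left\{e^{i\zeta^Tw-\zeta^TV\zeta/2}\det A(\zeta)+E_m\right\}.
$$

Here $\varepsilon_m=\exp\{i\lambda\xi_m^T\nabla k(\theta_t)-2\pi imn\tau\}$ does not depend on $(w,\zeta)$, and

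$$
E_m\lesssim t+r+\min(1,|m|\lambda r).
$$

The minimum accounts for the variation of the phase $\lambda\xi_m^T\nabla k(\theta)$ over $B$. We also have

$$
H=\frac{\|w\|^2}{2n}+O(rt+r^3),\qquad \det J_t(\theta)=1+O(t+r),\qquad \hat\chi(\xi_m+\xi)=\hat\chi(\xi_m)+O(sr),
$$

and $\sum_{m\neq0}m^{-2}\min(1,|m|\lambda r)\lesssim(1+\lambda)r$. Up to an error $\lesssim\mathcal R$, the contribution is therefore

$$
\frac1{n^2}\sum_{m\ne0}\frac{\varepsilon_m\hat\chi(\xi_m)}{(2\pi m)^2}\,
\left\langle\tfrac12\|w\|^2\det A(\zeta)\right\rangle_0 .
$$

By (15), the bracket is minus the trace of the quadratic form $\det A(\zeta)$. Since $x_1=\kappa$ and $E(gxx^T)=I_2$, putting $\beta=E(gx_2^3)$ gives

$$
A(\zeta)=\begin{pmatrix}\kappa\zeta_1&\kappa\zeta_2\\ \kappa\zeta_2&\kappa\zeta_1+\beta\zeta_2\end{pmatrix},\qquad
\det A(\zeta)=\kappa^2(\zeta_1^2-\zeta_2^2)+\kappa\beta\zeta_1\zeta_2 .
$$

This form has trace zero, so the bracket vanishes. ∎

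### Proof of Lemma 4

The function $\widetilde W(z)=W(z)-W(0)-z^T\hat\theta_\lambda$ is convex and nonnegative, and $\hat\theta(z)-\hat\theta_\lambda$ is a subgradient of it at $z$. Hence

$$
s\,\omega(s)\le\sup_{\|z\|\le2s}\widetilde W(z).
$$

A convex function is bounded at a point by its average over a ball centered there. Using balls of radius $s$ and nonnegativity, the supremum is at most $CE_U\widetilde W(sU)$, where $E_U$ averages over $U\sim N(0,I_p)$ only. Convexity also gives $\widetilde W(z)\le z^T\{\hat\theta(z)-\hat\theta_\lambda\}$. Since $E_UU=0$,

$$
\omega(s)\le CE_U\big[U^T\{\hat\theta(sU)-\theta_t\}\big].
$$

Take expectations and apply Lemma 2 to each coordinate, with $h=(\theta-\theta_t)_l$ and $\chi=z_l\gamma_s/s$. On $\|\xi\|\le r$ we have $|h|\le4r$, $|\hat\chi|\le sr$ and $|K|\le Cn^p$. This region contributes $\lesssim sr^2\lesssim s/n$. Lemma 3 bounds the rest. ∎

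### Verification of the examples

In Example 1, (A1) is immediate. Let $\rho_\epsilon$ be a mollification of $\rho$ by a smooth nonnegative kernel of radius $\epsilon$, and put $\ell_\epsilon=\rho_\epsilon(X\theta-y)$. For a minor $m$, the expectation in (A2) is

$$
E\int m\{X^T\nabla^2\rho_\epsilon(u)X\}\,e^{i\xi^TX^T\nabla\rho_\epsilon(u)}\,g(X\theta-u\mid X)\,du.
$$

Derivatives in $\theta$ fall on $g$, and derivatives in $\xi$ produce powers of $\nabla\rho_\epsilon$.

In case (i), only minors of order one are nonzero, and $\int\rho_\epsilon''$ is uniformly bounded. In case (ii), the Cauchy–Binet formula and positive semidefiniteness bound each minor by $C\det(I_d+\nabla^2\rho_\epsilon)$. The integral of this determinant over a unit cube is the volume of the image of the cube under $u\mapsto u+\nabla\rho_\epsilon(u)$. That volume grows at most polynomially with the position of the cube, uniformly in $\epsilon$. Thus (A2) holds in both cases.

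The law of $(X,X\theta-y)$ is continuous in $\theta$ in total variation. After shrinking $\mathcal N$, it is therefore enough to check (C) at $\theta_0$.

In case (a), $x$ has a density given the residual, so the score has an absolutely continuous component. The Riemann–Lebesgue lemma applies.

In case (b), the clipped residual has an absolutely continuous component given $x$. The modulus of its conditional characteristic function on $\{|s|\ge1\}$ is thus at most some $c(x)<1$. Since $x$ is bounded and $E(xx^T)$ is nonsingular by (A3), $P(|\xi^Tx|\ge1)$ is bounded below for large $\|\xi\|$. Condition (C) follows from

$$
|\varphi|\le1-E[\{1-c(x)\}1\{|\xi^Tx|\ge1\}].
$$

In case (c), the score has a density on the unit sphere. The Fourier transform of such a measure vanishes at infinity for $p\geq2$, by stationary phase for smooth densities and $L^1$ approximation.

In Example 2, $J(\theta)=E\{g(x^T\theta\mid x)xx^T\}$ and

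$$
I(\theta)=E[\{\tau^2+(1-2\tau)P(y\le x^T\theta\mid x)\}xx^T].
$$

Differentiation in (2) gives the stated value of $b$. Example 3 follows on setting $\tau=1/2$ and $g'=0$. ∎
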